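# How Far Ahead Can a Short Panel See? Sharp Forecast Horizons in Heterogeneous Permanent–Transitory Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel has $N$ independent units and $T$ waves. Each unit's outcome is driven by its own time-homogeneous latent Markov chain with a fixed number $K\ge3$ of states. Transition probabilities, initial conditions and transitory distributions vary freely across units, and the transitory shock may depend on the latent transition. The object of interest is the joint distribution function of the entire outcome history up to a horizon $h\ge T$. As $T\to\infty$, its identified set shrinks to a point uniformly over the model if and only if $h=o(T^{1+2/K})$. When $N\ge T^2$, it has a uniformly consistent estimator in the supremum norm if and only if $h=o(T\min\{T,\log N\}^{2/K})$. The exponent $2/K$ is replaced by one in a second model. There the latent state space is arbitrary, the chain is reversible with nonnegative spectrum and starts near stationarity, and the outcome depends only on the current state. The estimator compresses time at random and extrapolates in the rate of compression. It comes with confidence bands that are valid for every degree of heterogeneity. No mixing rate is assumed, and the latent structure need not be identified.

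## 1. Introduction

Many questions about income concern periods longer than any available panel. Examples are the length of poverty spells, mobility over a working life, and the distribution of lifetime earnings. A fitted dynamic model answers them at every horizon. When each person may have different dynamics, it is unclear which answers come from the data.

Fernández-Val, Gao, Liao and Vella (2022), henceforth FGLV, study long-run mobility by giving every worker a separate finite-state Markov chain. Their long-run analysis assumes that observed income is itself Markov and ergodic. A transitory component or measurement error removes the Markov property, and they leave the heterogeneous nonlinear permanent–transitory model open. They also suggest that a permanent–transitory model may be the better one for long-run prediction.

This paper determines how far a panel can predict in two such models. The target is
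$$
F_h(a_1,\dots,a_h)=\Pr(y_{i1}\le a_1,\dots,y_{ih}\le a_h).
$$
With $K\ge3$ latent states, $N\ge T^2$, and $h/T$ above a constant, the minimax risk in the supremum norm is
$$
\exp\big\{-\min(T,\log N)\,(T/h)^{K/2}\big\},
$$
up to constants in front and in the exponent. A panel is therefore informative about horizons that are arbitrarily large multiples of its length. This holds even if some units never mix and their latent states cannot be recovered. Each additional latent state shortens the horizon, because it allows a longer cycle to run unobserved.

### 1.1 Implications for labor income dynamics

The function $F_h$ determines the population mobility probabilities between any two dates up to $h$. It also determines the distribution, up to $h$, of the first passage above any moving poverty line. The results estimate these objects simultaneously, for discrete or continuous income. A further result covers the distribution of bounded lifetime income.

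The lower bound is explicit. There is a heterogeneous population whose first $T$ waves have exactly the law of a homogeneous i.i.d. sequence. At a horizon of order $T^{1+2/K}$, the two populations differ by a constant in their probability of uninterrupted poverty.

### 1.2 Relationship with existing literature

Arellano, Blundell and Bonhomme (2017) and Hu, Moffitt and Sasaki (2019) identify flexible permanent–transitory models, but do not give each unit an unrestricted law of motion. Cheng and Toda (2026) use finite-state hidden Markov approximations to compare income models. Browning and Carro (2014) allow unrestricted heterogeneity in observed two-state chains. Chernozhukov et al. (2013) and Beyhum et al. (2026) show how a longer panel improves the identification or estimation of average effects. The question here is how the horizon of the target can grow with $T$ and $N$.

The closest extrapolation results I know concern conditionally i.i.d. data. Good and Toulmin (1956) and Orlitsky, Suresh and Wu (2016) extrapolate species counts, the latter by a logarithmic factor. Newman and Rivlin (1976) approximate $x^h$ by polynomials of degree about $\sqrt h$. Linial and Nisan (1990) and Bogdanov et al. (2019) obtain related quadratic gains for intersections of events and for exchangeable binary sequences. Vinayak et al. (2019) find the two regimes $T\lessgtr\log N$ for binomial mixtures. My lower bound for the reversible model uses i.i.d. Bernoulli outcomes and is a version of these known results. Its upper bound, and both bounds for the $K$-state model, appear to be new.

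Several tools are borrowed. The angle $\pi/2-\pi/K$ goes back to the eigenvalue regions of Dmitriev and Dynkin (1946) and Karpelevich (1951). Sector conditions are derived from cycle decompositions in, for example, Mathieu (2006). The effect of corners on polynomial growth goes back to Szegő (1925). Linear estimators are obtained from duality in Donoho (1994), and from duality with complex analysis in Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017).

Eigenvalue bounds alone do not suffice here. Thresholds that vary over time produce long products of noncommuting matrices, and the initial law may be far from stationary. The main technical step is an interpolation for which these products stay controlled up to the sharp angle, however many factors they have.

### 1.3 Notation

Positive constants $c,C$ depend only on $K$, or on the bound $D$ below, and may change from line to line. The total variation norm of a measure $\gamma$ is $\|\gamma\|$, the Wasserstein distance is $W_1$, and $\mathbf 1$ is the constant function one. Complex powers use the principal branch. Throughout, $N\ge2$ and $h\ge T\ge1$.

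### 1.4 Outline

Section 2 gives the models and the targets. Section 3 constructs the estimator, and Section 4 discusses income dynamics. Section 5 states the theorems and Section 6 concludes. The Appendix contains the proofs.

## 2. The model and objects of interest

### 2.1 The model

The data are $\{y_{it}:i\le N,\ t\le T\}$, with $y_{it}\in\mathbb R$. Unit $i$ has a latent state $\eta_{it}\in\{1,\dots,K\}$, and
$$
\eta_{i0}\sim\nu_i,\qquad (\eta_{it},y_{it})\mid\text{past}\ \sim\ \Gamma_i(\eta_{i,t-1};\cdot),\quad t\ge1. \tag{2.1}
$$
The type $(\nu_i,\Gamma_i)$ has an arbitrary distribution across units. The latent chain may be periodic, reducible or arbitrarily slow. Three special cases are the following.

(a) The classical model $y_{it}=m_i(\eta_{it})+\varepsilon_{it}$, where the shocks are independent given the latent path and their law depends on $i$ and $\eta_{it}$.

(b) The finite-support chains in Section 2.5 of FGLV, with or without i.i.d. measurement error whose law is unit-specific.

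(c) The heterogeneous distribution regression of FGLV with a continuous outcome, when the regressors are indicators for $K$ brackets of the lagged outcome. The state is then the current bracket.

### 2.2 Continuous persistent components

The second model lets the latent chain have any state space and requires it to be reversible with nonnegative spectrum. A leading example is
$$
y_{it}=m_i(\eta_{it},\varepsilon_{it}),\qquad \eta_{it}=\rho_i\eta_{i,t-1}+(1-\rho_i^2)^{1/2}v_{it}.
$$
Here $\eta_{i0}$ and the $v_{it}$ are independent standard normals, and the $\varepsilon_{it}$ are i.i.d. over time and independent of them. The function $m_i$ and the persistence $\rho_i\in[0,1)$ are unrestricted.

### 2.3 Distributions of long histories

For measurable $g_t:\mathbb R\to[0,1]$, let
$$
F_h(g)=\mathbb E\prod_{t=1}^h g_t(y_{it}).
$$
The choice $g_t(y)=1\{y\le a_t\}$, with $a_t\in(-\infty,\infty]$, gives $F_h(a)$. I write $\|\cdot\|_\infty$ for the supremum over $a$.

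### 2.4 Comparison with stronger requirements

Some restriction on the latent chain is needed. With $T+1$ states it can count to $T$ and then change its behavior, so that nothing is known about date $T+1$.

The distance between distribution functions also cannot be replaced by total variation, even with one latent state. Let $p>T$ be prime. Let $y_{it}$ encode $(x_{it},\phi_i(x_{it}))$, where the $x_{it}$ are i.i.d. uniform on the field $\mathbb F_p$. Take $\phi_i$ to be a uniformly random polynomial of degree less than $T$ in one population, and a uniformly random function in another. The laws of $T$ waves coincide. However, $T+1$ waves lie on such a polynomial with probability one in the first population, and with probability at most $(T+1)^2/p$ in the second.

## 3. Estimation and inference

### 3.1 Estimation

The estimator uses a block length $b$ and a function $\zeta$. Its accuracy depends on an exponent $\kappa$.

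| Model | $b$ | $\zeta(z)$ | $\kappa$ |
|---|---|---|---|
| $K$ latent states | $K^2\cdot K!$ | $z^{5/4}$ | $K/2$ |
| Reversible | $1$ | $z$ | $1$ |

#### 3.1.1 First stage: Compression of time

Divide the target dates into $J=\lceil h/b\rceil$ blocks of length $b$, putting $g_t=1$ for $t>h$. Fix $z\in[0,1]$ and write $\zeta=\zeta(z)$. Independently of the others, each block is

- *skipped* with probability $1-z$;
- *passed* with probability $z-\zeta$;
- *tested* with probability $\zeta$.

Lay the passed and tested blocks end to end along the observed history of unit $i$. Multiply the factors $g_t$ of the tested blocks, each evaluated at the observation aligned with date $t$. Record zero if the blocks do not fit into $T$ waves. Let $\psi_i(z;g)$ be the average of this record over the random labels.

No simulation is needed. Start from $v_0(k)=1\{k=0\}$ and compute, for $0\le k\le T/b$,
$$
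v_j(k)=(1-z)v_{j-1}(k)+\Big[z-\zeta+\zeta\prod_{l=1}^b g_{(j-1)b+l}(y_{i,(k-1)b+l})\Big]v_{j-1}(k-1),
$$
omitting the second term when $k=0$. Then $\psi_i(z;g)=\sum_kv_J(k)$.

#### 3.1.2 Second stage: Extrapolation

If the whole history were observed, $z=1$ would give the target. The panel accommodates only values of $z$ of order $T/h$. Put
$$
q=\frac{T}{16h},\qquad L=\frac{\min(T,\log N)}{8b}.
$$
Lemma B.1 supplies a signed measure $\gamma$ on $[0,q]$, with $\|\gamma\|\le e^L$, that extrapolates to $z=1$. It depends on neither $g$ nor the data. The estimator is
$$
\widehat F_h(g)=\frac1N\sum_{i=1}^N\int\psi_i(z;g)\,\gamma(dz). \tag{3.1}
$$

The passed blocks are what yields the sharp exponent in the $K$-state model. As $z\to0$, tests become rare relative to the passage of time. Their effect is then a lower-order perturbation of the latent dynamics.

### 3.2 Inference

The bias of (3.1) is bounded uniformly over types, and its sampling error is controlled by the empirical distribution of the observed histories. Theorem 5.3 combines these bounds into a simultaneous band.

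FGLV obtain bands whose width adapts to the degree of heterogeneity. Theorem 5.3 shows that such adaptation has a limit at long horizons. In the $K$-state model, the worst-case lower bound on length already applies at a homogeneous i.i.d. population.

## 4. The dynamics of labor income

Let $\bar y$ be a poverty line. Among workers who are poor at date one, the shares who are poor at date $h$, and at every date up to $h$, are
$$
\frac{F_h(\bar y,\infty,\dots,\infty,\bar y)}{F_1(\bar y)}\qquad\text{and}\qquad\frac{F_h(\bar y,\dots,\bar y)}{F_1(\bar y)}.
$$
Both inherit the accuracy of (3.1) when $F_1(\bar y)$ is bounded away from zero. Since the thresholds may vary with $t$, a known age profile or a moving poverty line is also covered.

Lifetime income is represented by
$$
V_i=\sum_{t=1}^hw_tu(y_{it}), \tag{4.1}
$$
where $u:\mathbb R\to[0,1]$ is measurable and the weights $w_t\ge0$ sum to one. Examples are discounted top-coded earnings and the fraction of life spent in poverty.

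These are population laws of realized outcomes. They differ from the distribution across workers of individual expected exit times, which FGLV also report and which is not studied here.

## 5. Identification and minimax theory

### 5.1 Assumptions

Units are i.i.d., and one of the following assumptions holds.

**Assumption 5.1 (Finite latent state).** Given its type, each unit follows (2.1), where $K\ge3$ is fixed.

**Assumption 5.2 (Reversible latent state).** Given its type, each unit satisfies the following conditions.

(i) The latent chain is time-homogeneous with an invariant law $\pi_i$. Its transition operator is self-adjoint and nonnegative definite on $L^2(\pi_i)$.

(ii) The law of $\eta_{i0}$ has a density with respect to $\pi_i$ whose $L^2(\pi_i)$ norm is at most a fixed $D\ge1$.

(iii) Given the latent path, the outcomes are independent, and the law of $y_{it}$ depends only on the type and on $\eta_{it}$.

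Let $\mathcal P$ be the class of all population laws satisfying the chosen assumption. With $\kappa$ as in Section 3.1, define
$$
s=\min(T,\log N)\,(T/h)^\kappa .
$$

### 5.2 Theoretical results

Let $\Delta(T,h)$ be the supremum of $\|F_h-F_h'\|_\infty$ over pairs of laws in $\mathcal P$ that agree on the first $T$ waves.

**Theorem 5.1 (Identification).** *Under either assumption,*
$$
\Delta(T,h)\le C\exp\{-cT(T/h)^\kappa\}.
$$
*If $h\ge CT$, then also*
$$
\Delta(T,h)\ge c\exp\{-CT(T/h)^\kappa\}.
$$
*Hence, as $T\to\infty$, $\Delta(T,h)\to0$ if and only if $h=o(T^{1+1/\kappa})$.*

**Theorem 5.2 (Estimation).** *Under either assumption, the following statements hold.*

*(i) For every law in $\mathcal P$ and every $g$, $\ \mathbb E|\widehat F_h(g)-F_h(g)|\le Ce^{-cs}$.*

*(ii) If $N\ge T^2$, then $\sup_{\mathcal P}\mathbb E\|\widehat F_h-F_h\|_\infty\le Ce^{-cs}$.*

*(iii) If $h\ge CT$, every estimator $\widetilde F$ satisfies $\sup_{\mathcal P}\mathbb E|\widetilde F-F_h(0,\dots,0)|\ge ce^{-Cs}$. Binary outcomes suffice for this bound.*

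*Hence, as $T\to\infty$ with $N\ge T^2$, $F_h$ has a uniformly consistent estimator in the supremum norm if and only if*
$$
h=o\big(T\min(T,\log N)^{1/\kappa}\big).
$$

**Theorem 5.3 (Inference).** *(i) Under either assumption, if $N\ge T^2$, the band*
$$
\widehat F_h(a)\pm\Big(Ce^{-cs}+N^{-3/8}\sqrt{\log(1/\alpha)}\Big)
$$
*covers $F_h(a)$ for all $a$ with probability at least $1-\alpha$, for every law in $\mathcal P$.*

*(ii) Let Assumption 5.1 hold and let $h\ge CT$. Take any interval for $F_h(0,\dots,0)$ with coverage at least $3/4$ throughout $\mathcal P$. When all $y_{it}$ are i.i.d. Bernoulli$(1/h)$, its length is at least $ce^{-Cs}$ with probability at least $1/4$.*

**Theorem 5.4 (Lifetime income).** *Under either assumption, the law $G$ of (4.1) has an estimator $\widehat G$ with*
$$
\sup_{\mathcal P}\mathbb E\,W_1(\widehat G,G)\le C\big(e^{-cs}+T^{-1/2}\big).
$$
*The constants do not depend on $u$ or on the weights.*

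**Remark 5.1.** The upper bounds apply to every submodel, but need not be sharp there. For the classical submodel (a) of Section 2.1, the lower-bound construction needs one extra state (Appendix C.2). With $K\ge4$ states, its horizon exponent therefore lies between $2/K$ and $2/(K-1)$.

## 6. Conclusion

Unrestricted heterogeneity and an unobserved persistent component still permit prediction well beyond the length of a panel. The attainable horizon is $T\min(T,\log N)^{2/K}$ with $K\ge3$ latent states, and $T\min(T,\log N)$ in the reversible model.

The results concern orders of magnitude. The block length and constants in the finite-state proof are too large to give useful bands at the sample sizes of the PSID, and I report no empirical estimates. The sharp horizon for (2.1) with $K=2$ is not determined, and random-walk permanent components are not covered.

## Appendix A. Stability of the compressed process

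Fix a type and drop $i$. For Theorem 5.4, I allow some blocks to be *forced*. A forced block is always tested, and its factors may be complex with $|g_t|\le1$. The remaining blocks are *ordinary*.

Let $P$ be the latent transition operator, let $Q=P^b$, and put
$$
A_jf(x)=\mathbb E\Big[f(\eta_b)\prod_{l=1}^bg_{(j-1)b+l}(y_l)\ \Big|\ \eta_0=x\Big].
$$
For an ordinary block, $0\le A_j\le Q$ entrywise, and I set
$$
M_j(z)=(1-z)I+(z-\zeta)Q+\zeta A_j.
$$
For a forced block, $|A_j|\le Q$, and I set $M_j=A_j$. Define
$$
\Psi(z)=\nu M_1(z)\cdots M_J(z)\mathbf 1. \tag{A.1}
$$
By the Markov property, for $z\in[0,1]$ this is the expectation of the first-stage record without the limit of $T$ waves. Also, $\Psi(1)$ is the target for this type. The aim is to bound $\Psi$ at complex $z$, uniformly in $J$. Lemmas A.1–A.3 use Assumption 5.1.

**Lemma A.1.** *There is a map $x\mapsto x^*$ on the states such that $Q(x,x^*)\ge c$ and $Q(x,y^*)\ge cQ(x,y)$ for all $x,y$.*

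*Proof.* Let $\phi(x)$ be a most likely successor of $x$, so that $P(x,\phi(x))\ge1/K$. Put $\ell=K!$ and $x^*=\phi^\ell(x)$. The point $x^*$ lies on a cycle of $\phi$ whose length divides $\ell$. Hence $\phi^b(x)=x^*$ and $Q(x,x^*)\ge K^{-b}$.

Some path of length $b$ from $x$ to $y$ has probability at least $K^{-b}Q(x,y)$. Cut it into $K\ell$ pieces of $K$ steps. Each piece contains a closed walk of length between $1$ and $K$, so some length $k$ occurs in at least $\ell$ pieces. Delete $\ell/k$ of these closed walks. The result is a path from $x$ to $y$ of length $b-\ell$ whose probability is no smaller. Appending $\ell$ steps of $\phi$ gives $Q(x,y^*)\ge K^{-b-\ell}Q(x,y)$. ∎

Call $(U,\pi,\sigma)$ *balanced* if $U$ is a nonempty set of states, $\pi$ is a probability on $U$, $\sigma\ge0$, and
$$
\pi(y)=\sum_{x\in U}\pi(x)Q(x,y)+\sigma\qquad(y\in U). \tag{A.2}
$$
Summing over $y$ gives
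$$
\sum_{x\in U}\pi(x)Q(x,U^c)=|U|\sigma. \tag{A.3}
$$
Norms and inner products below are those of $L^2(U,\pi)$. Define
$$
\Omega_0=\{z\ne0:\ |\arg z|+18|z|^{1/4}<\pi/K\}.
$$

**Lemma A.2.** *There is a connected open set $\Omega\subset\{\operatorname{Re}z>0,\ |z|<2\}$ that depends only on $K$, is symmetric under conjugation, contains $\Omega_0$ and $1$, and has the following property. For every balanced triple, every ordinary block, every $z\in\Omega$, and every complex $f$ that vanishes outside $U$,*
$$
\|M_j(z)f\|^2\le\|f\|^2-c|z|^{5/4}\sigma\sum_{x\in U}|f(x)|^2 .
$$

*Proof.* Write $A=A_j$, $B=I-Q$ and $V=Q-A$, so that $M_j=I-zB-\zeta V$. Let $X\sim\pi$ and $Y\mid X\sim Q(X,\cdot)$. Given $(X,Y)$, let $W$ be Bernoulli with mean $A(X,Y)/Q(X,Y)$. Put
$$
\mathcal E=\mathbb E|f(X)-f(Y)|^2+\sigma\sum_U|f|^2,\qquad \mathcal V=\mathbb E(1-W)|f(X)|^2 .
$$
The Jensen and Cauchy–Schwarz inequalities give
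$$
\|Bf\|^2\le\mathcal E,\qquad\|Vf\|^2\le2(\mathcal E+\mathcal V),\qquad|\langle Vf,f\rangle-\mathcal V|\le\sqrt{\mathcal E\mathcal V}. \tag{A.4}
$$
It suffices to show that $\mathcal D(z)\ge c|z|^{5/4}\mathcal E$, where
$$
\mathcal D(z)=\|f\|^2-\|M_jf\|^2=2\operatorname{Re}\langle(zB+\zeta V)f,f\rangle-\|(zB+\zeta V)f\|^2 . \tag{A.5}
$$

*Step 1: A sector bound.* Give the edge $(x,y)$, $x\in U$, the weight $\pi(x)Q(x,y)$. If $U^c$ is nonempty, merge it into one vertex, where $f=0$, and add an edge of weight $\sigma$ from that vertex to each point of $U$. By (A.2) and (A.3), inflow equals outflow at each vertex. There are at most $K$ vertices, so the weights form a nonnegative combination of cycles of length at most $K$.

A cycle of length $k$ contributes to $\langle Bf,f\rangle$ a nonnegative multiple of
$$
\sum_{l\in\mathbb Z_k}\bar f_l(f_l-f_{l+1})=\sum_{m\in\mathbb Z_k}(1-e^{2\pi\mathrm im/k})|\hat f_m|^2,
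$$
where $\hat f$ is the unitary discrete Fourier transform. The real part of the left side is $\frac12\sum_l|f_l-f_{l+1}|^2$. Each nonzero term on the right has argument at most $\pi/2-\pi/k$ in absolute value. Hence
$$
\operatorname{Re}\langle Bf,f\rangle=\mathcal E/2,\qquad|\arg\langle Bf,f\rangle|\le\pi/2-\pi/K. \tag{A.6}
$$

*Step 2: Points of $\Omega_0$.* Let $r=|z|$, so that $r^{1/4}<\pi/54$. By (A.6),
$$
2\operatorname{Re}\big(z\langle Bf,f\rangle\big)\ge r\sin(18r^{1/4})\,\mathcal E\ge11r^{5/4}\mathcal E.
$$
Since $K\ge3$, we have $|\arg\zeta|\le5\pi/12$, and so $\operatorname{Re}\zeta\ge r^{5/4}/4$. By (A.4) and $\sqrt{\mathcal E\mathcal V}\le\mathcal V/8+2\mathcal E$,
$$
2\operatorname{Re}\big(\zeta\langle Vf,f\rangle\big)\ge r^{5/4}(\mathcal V/4-4\mathcal E).
$$
The squared norm in (A.5) is at most $2r^2\mathcal E+4r^{5/2}(\mathcal E+\mathcal V)$. As $r^{5/4}\le1/16$, these bounds give $\mathcal D(z)\ge r^{5/4}\mathcal E$.

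*Step 3: The point $z=1$.* By (A.2),
$$
\mathcal D(1)=\sigma\sum_U|f|^2+\mathbb E(1-W)|f(Y)|^2+\mathbb E|Wf(Y)-Af(X)|^2 . \tag{A.7}
$$
In particular, $\mathbb E|f(Y)-Af(X)|^2\le2\mathcal D(1)$. Lemma A.1 then gives
$$
\mathbb E|f(X^*)-Af(X)|^2+\mathbb E|f(Y^*)-Af(X)|^2\le C\mathcal D(1).
$$
It follows that $\mathbb E|f(Y)-f(Y^*)|^2\le C\mathcal D(1)$. Using (A.2) again,
$$
\mathbb E|f(X)-f(X^*)|^2\le\mathbb E|f(Y)-f(Y^*)|^2+\sigma\sum_{x\in U}|f(x)-f(x^*)|^2\le C\mathcal D(1).
$$
Passing from $f(X)$ through $f(X^*)$ and $Af(X)$ to $f(Y)$ shows that $\mathcal E\le C\mathcal D(1)$. The second term of (A.7) then gives $\mathcal V\le C\mathcal D(1)$.

*Step 4: Joining the regions.* Fix a real $z_1\in\Omega_0$. For $z\in[z_1,1]$, $M_j(z)$ is a convex combination of $I$, $Q$ and $A$. Also $\|Qf\|\le\|f\|$ by (A.2). Convexity of the squared norm gives
$$
\mathcal D(z)\ge\zeta\,\mathcal D(1)\ge c(\mathcal E+\mathcal V).
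$$
By (A.4)–(A.6), $\mathcal D$ is Lipschitz on a fixed complex neighborhood of $[z_1,1]$, with constant $C(\mathcal E+\mathcal V)$. The lower bound therefore persists, with $c/2$ in place of $c$, on a smaller neighborhood that depends only on $K$. Let $\Omega$ be the union of that neighborhood and $\Omega_0$. ∎

The next lemma removes all dependence on the initial law.

**Lemma A.3.** *For $z\in\Omega$, $\ |\Psi(z)|\le C|z|^{-(K-1)/4}$.*

*Proof.* We may assume that all entries of $P$ are positive. Otherwise, mix $\Gamma$ with a kernel that draws the next state uniformly, and let the mixing weight tend to zero in (A.1).

Let $f_{J+1}=\mathbf 1$ and $f_j=M_jf_{j+1}$. I show by induction on $k$ that there is a set of $k$ states on which every $f_j$ is bounded by $C|z|^{-(k-1)/4}$.

For $k=1$, let $U$ contain all states, let $\pi$ be stationary, and let $\sigma=0$. Ordinary blocks are contractions by Lemma A.2, and forced blocks are contractions by Jensen's inequality. Hence $\|f_j\|\le1$. At a state with $\pi(x)\ge1/K$, this gives $|f_j(x)|\le\sqrt K$ for all $j$.

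Suppose that $|f_j|\le m$ for all $j$ on a nonempty proper subset $S$, where $m\ge1$. Put $U=S^c$ and take $\pi$ proportional to $\mathbf 1'(I-Q_{UU})^{-1}$. This gives a balanced triple with $0<\sigma\le1$. Write $f=f_{j+1}$ and $\Phi=\sum_U|f|^2\ge\|f\|^2$. Let $\delta=c|z|^{5/4}\le1$ be the coefficient in Lemma A.2.

For an ordinary block and $x\in U$,
$$
|M_j(f1_U)(x)|\le C\sqrt\Phi,\qquad|M_j(f1_S)(x)|\le C|z|\,m\,Q(x,S).
$$
Apply Lemma A.2 to $f1_U$, and use (A.3) for the remaining terms:
$$
\begin{aligned}
\|M_jf\|^2&\le\|f\|^2-\delta\sigma\Phi+C|z|m\sigma\sqrt\Phi+C|z|^2m^2\sigma\\
&\le(1-\delta\sigma/2)\|f\|^2+C\sigma|z|^2m^2/\delta .
\end{aligned}
$$
For a forced block, Jensen's inequality, (A.2) and (A.3) give
$$
\|M_jf\|^2\le(1-\sigma)\|f\|^2+K\sigma m^2 .
$$
In both cases,
$$
\|f_j\|^2\le(1-\tau)\|f_{j+1}\|^2+\tau\,Cm^2|z|^{-1/2}\quad\text{for some }\tau\in(0,1].
$$
Since $\|f_{J+1}\|=1$, it follows that $\|f_j\|\le Cm|z|^{-1/4}$ for all $j$. Add to $S$ a state with $\pi(x)\ge1/K$. This completes the induction, and the case $k=K$ proves the lemma. ∎

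**Lemma A.4.** *Under Assumption 5.2, $|\Psi(z)|\le D$ on $\Omega=\{|z-1|<1\}$.*

*Proof.* Here $A_t=PG_t$, where $G_t$ is multiplication by $\mathbb E[g_t(y_t)\mid\eta_t]$. Put $S_t=P^{1/2}G_tP^{1/2}$, so that $A_tP^{1/2}=P^{1/2}S_t$.

At an ordinary date, $S_t$ is self-adjoint with spectrum in $[0,1]$. Hence $(1-z)I+zS_t$ is a contraction when $|1-z|\le1$. At a forced date, $S_t$ is itself a contraction. Since $\mathbf 1=P^{1/2}\mathbf 1$, moving $P^{1/2}$ to the left through the product shows that $M_1\cdots M_J\mathbf 1$ has norm at most one in $L^2(\pi)$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B. Proofs of the upper bounds

I use the two-constants theorem (Ransford, 1995, Section 4.3). If a holomorphic function is bounded by $M$ on a domain and by $m\le M$ on part of its boundary, then it is bounded by $m^\omega M^{1-\omega}$ at any point where that part has harmonic measure $\omega$.

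In the right half-plane with the slit $(0,v]$ removed, the slit has harmonic measure $(2/\pi)\arcsin(v/x)$ at a real point $x>v$. This follows from the map $w\mapsto\sqrt{w^2-v^2}$.

Let $p=K$ under Assumption 5.1 and $p=0$ under Assumption 5.2. Appendix A gives
$$
\sup_{z\in\Omega}|z^p\Psi(z)|\le C. \tag{B.1}
$$

**Lemma B.1.** *For $L>0$ and $0<q\le1/16$, there is a real signed measure $\gamma$ on $[0,q]$ with $\|\gamma\|\le e^L$ such that*
$$
\Big|\Psi(1)-\int\Psi\,d\gamma\Big|\le e^{-cLq^\kappa}\sup_\Omega|z^p\Psi(z)|
$$
*for every polynomial $\Psi$ in $z$ and $\zeta(z)$.*

*Proof.* Put $H=z^p\Psi$. I first show that
$$
|H(1)|\le e^L\sup_{[0,q]}|H|+e^{-cLq^\kappa}\sup_\Omega|H|. \tag{B.2}
$$
Normalize so that $\sup_\Omega|H|=1$. The inequality is immediate unless $|H|\le e^{-L}$ on $[0,q]$, so assume this.

Under Assumption 5.2, the map $z(w)=2w/(1+w)$ sends the right half-plane into $\Omega$. It sends $(0,q/2]$ into $[0,q]$ and fixes $1$. The two-constants theorem gives (B.2).

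Under Assumption 5.1, define for $\operatorname{Re}w>0$
$$
x(w)=a\Big(\frac w{1+w}\Big)^{2/K},\qquad z(w)=x(w)\exp\{-C_1x(w)^{1/4}\}.
$$
Here $C_1=18/\sin(\pi/(8K))$, and $a\in(0,1]$ is small enough that $C_1a^{1/4}\le4$ and $18a^{1/4}\le\pi/(2K)$. Write $x=re^{\mathrm i\varphi}$, so that $r<a$ and $|\varphi|<\pi/K$. Then
$$
|z|\le r,\qquad|\arg z|=|\varphi|-C_1r^{1/4}\sin(|\varphi|/4).
$$
If $|\varphi|\ge\pi/(2K)$, the subtracted term is at least $18r^{1/4}$. Otherwise $|\arg z|<\pi/(2K)$. In both cases $z(w)\in\Omega_0$.

For $0<w\le q^\kappa$ we have $0<z(w)\le q$. The two-constants theorem gives
$$
|H(z(w))|\le e^{-Lq^\kappa/\pi}\qquad(1\le w\le2).
$$
The image of $[1,2]$ is a nondegenerate interval in $\Omega$ that depends only on $K$. A second application, in $\Omega$ with this interval removed, proves (B.2).

Regard $H$ as an element of $C([0,q])\oplus C_b(\Omega)$, normed by the right side of (B.2). By the Hahn–Banach and Riesz theorems, evaluation at $1$ is the sum of two functionals. One is a measure $\gamma_0$ on $[0,q]$ of norm at most $e^L$. The other has norm at most $e^{-cLq^\kappa}$ on $C_b(\Omega)$. The measure $z^p\gamma_0$ satisfies the required bounds. By the symmetry of $\Omega$, so does its complex conjugate. Let $\gamma$ be their average. ∎

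**The bias.** If $T<2b$, the estimator and $s$ are bounded, and all upper bounds hold after enlarging $C$. Assume therefore that $T\ge2b$, and allow at most $T/(2b)$ forced blocks.

For $z\le q$, the number $R$ of ordinary blocks that are not skipped is binomial, with mean at most $Jq\le T/(8b)$. The blocks fit unless $R>T/(2b)$. Markov's inequality for $e^R$ gives
$$
\Pr\{R>T/(2b)\}\le\exp\{(e-1)T/(8b)-T/(2b)\}\le e^{-T/(4b)} .
$$
Combine this with (B.1) and Lemma B.1, and average over types. Since $L\le T/(8b)$,
$$
|\mathbb E\widehat F_h(g)-F_h(g)|\le Ce^{-cLq^\kappa}+e^{L-T/(4b)}\le Ce^{-cL(T/h)^\kappa}. \tag{B.3}
$$

**Proof of the upper bound in Theorem 5.1.** Use (B.3) with $L=T/(8b)$. The expectation of the estimator depends only on the law of the first $T$ waves. ∎

**Proof of Theorems 5.2(i)–(ii) and 5.3(i).** By (B.3), the bias is at most $Ce^{-cs}$. Each summand in (3.1) is bounded by $e^L\le N^{1/8}$. The standard deviation is therefore at most $N^{-3/8}\le e^{-3s/8}$, which proves Theorem 5.2(i).

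For threshold factors, $\psi_i(z;g)$ is a mixture, of total weight at most one, of indicators of lower orthants in $\mathbb R^T$. Hence
$$
\|\widehat F_h-\mathbb E\widehat F_h\|_\infty\le N^{1/8}Z,
$$
where $Z$ is the supremum distance between the empirical and true distribution functions of $(y_{i1},\dots,y_{iT})$.

Lower orthants have VC dimension $T$, so $\mathbb EZ\le C\sqrt{T/N}$. The bounded differences inequality gives
$$
Z\le\mathbb EZ+\sqrt{\log(1/\alpha)/(2N)}
$$
with probability at least $1-\alpha$. Both facts are in Devroye and Lugosi (2001, Chapters 2–4). When $N\ge T^2$, we have $N^{1/8}\sqrt{T/N}\le N^{-1/8}\le e^{-s/8}$. The two remaining claims follow. ∎

**Proof of Theorem 5.4.** Draw $m=\lfloor T/(2b)\rfloor$ dates independently with probabilities $w_t$. Let $V_i'$ be the average of $u(y_{it})$ over the draws. Then $\mathbb E|V_i-V_i'|\le m^{-1/2}$.

Given the dates, $e^{\mathrm i\pi kV_i'}$ is a product of factors of modulus one, and at most $m$ blocks contain a nontrivial factor. Force those blocks, apply (3.1), average over the dates, and take the real part. By (B.3) and the variance bound, this estimates $\beta_k=\mathbb E\cos(\pi kV_i')$ with root mean squared error at most $Ce^{-cs}$, uniformly in $k\ge1$.

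Put $d(\beta,\beta')^2=\sum_{k\ge1}(\beta_k-\beta_k')^2/k^2$. Suppose two laws on $[0,1]$ have cosine moments $\beta,\beta'$ and distribution functions $G_1,G_2$. Integration by parts gives
$$
\beta_k-\beta_k'=\pi k\int_0^1(G_1-G_2)(v)\sin(\pi kv)\,dv.
$$
By Parseval's identity, $W_1(G_1,G_2)\le\|G_1-G_2\|_{L^2}\le d(\beta,\beta')$.

Let $\widehat G$ be a law on $[0,1]$ whose cosine moments are closest in $d$ to the estimates $\widehat\beta$. Its $W_1$ distance from the law of $V_i'$ is at most $2d(\widehat\beta,\beta)$, whose expectation is at most $Ce^{-cs}$. Adding $m^{-1/2}$ completes the proof. ∎

## Appendix C. Proofs of the lower bounds

### C.1 A measure with vanishing moments

Fix an integer $1\le n\le T$, and put
$$
\delta=\frac n{6eT},\qquad H=\delta h,\qquad s_n=1+n(n/H)^\kappa=1+n(6eT/h)^\kappa .
$$
Under Assumption 5.1, let $\omega=e^{2\pi\mathrm i/K}$, let $E$ be the closed triangle with vertices $0$, $1-\omega$ and $1-\bar\omega$, and let $w(\lambda)=1+H|\lambda|$. Under Assumption 5.2, let $E=[0,1]$ and $w=1$.

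In both cases the exterior angle of $E$ at zero is $\pi(1+1/\kappa)$. By the Schwarz–Christoffel formula, the Green function $G_E$ of its complement, with pole at infinity, satisfies
$$
G_E(\lambda)\le C|\lambda|^{\kappa/(1+\kappa)}\qquad(|\lambda|\le1).
$$
I also use the Bernstein–Walsh bound, which follows from the maximum principle. A function that is holomorphic outside $E$, bounded by $M$ on $\partial E$, and $O(|\lambda|^n)$ at infinity is bounded by $Me^{nG_E}$ outside $E$.

**Lemma C.1.** *If $h\ge CT$, there is a complex measure $\mu$ on $E$ such that*
$$
\int w\,d|\mu|=1,\qquad\int\lambda^jd\mu=0\quad(0\le j\le n),\qquad\int(1-\delta\lambda)^hd\mu\ge e^{-Cs_n}.
$$
*When $E=[0,1]$, the measure can be taken real.*

*Proof.* Put $\phi(\lambda)=(1-\delta\lambda)^h$, so that $|\phi|\le1$ on $E$. Let $p$ minimize $\epsilon=\sup_E|\phi-p|/w$ over polynomials of degree at most $n$. By the Hahn–Banach theorem, it suffices to prove that $\epsilon\ge e^{-Cs_n}$. Since $\epsilon\le1$, we have $|p|\le2w$ on $E$.

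Let $\rho=As_n/H$, where the constant $A\ge1$ is chosen below. Then
$$
n\rho^{\kappa/(1+\kappa)}\le A^{\kappa/(1+\kappa)}s_n.
$$
Also $\rho\le12eAT/h$ when $h\ge6eT$, so $\rho$ is as small as needed once $h/T$ is large.

For the interval, apply the Bernstein–Walsh bound to $p$. For the triangle, $\rho$ is an interior point and $|\lambda-\rho|\ge c(\rho+|\lambda|)$ on $\partial E$. Apply the bound to $p(\lambda)/(\lambda-\rho)$, whose modulus on $\partial E$ is at most $CH$. In both cases,
$$
\sup_{|\lambda|\le2\rho}|p(\lambda)|\le CAs_n\exp\{CA^{\kappa/(1+\kappa)}s_n\},
$$
with $C$ independent of $A$. Fix $A$ so large that the right side is at most $e^{As_n/2}-1$ for all $s_n\ge1$.

Since $\phi(-\rho)\ge e^{As_n/2}$, the function $\phi-p$ has modulus at least one at $-\rho$. Its modulus is at most $2e^{2As_n}$ on the disc $|\lambda|\le2\rho$, and at most $\epsilon(1+As_n)$ on $[0,\rho]\subset E$. Apply the two-constants theorem in the disc with $[0,\rho]$ removed. By scaling, the harmonic measure of this slit at $-\rho$ is an absolute constant. Hence $\epsilon\ge e^{-Cs_n}$. ∎

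The choice of $\delta$ and the inequality $\binom Tj\le(eT/j)^j$ give
$$
r_n:=\sum_{j>n}\binom Tj(2\delta)^j\le\tfrac12\,3^{-n},\qquad r_T=0. \tag{C.1}
$$

### C.2 Two populations with $K$ latent states

Label the states by $\mathbb Z_K$. Write $\lambda\in E$ as $u_+(1-\omega)+u_-(1-\bar\omega)$, where $u_\pm\ge0$ and $u_++u_-\le1$. Let $R_\lambda$ be the random walk that moves by $\pm1$ with probabilities $\delta u_\pm$ and otherwise stays in place. It is doubly stochastic, and $x\mapsto\omega^x$ is an eigenfunction with eigenvalue $1-\delta\lambda$.

Let $m=w|\mu|$, which is a probability measure. Put $\varepsilon(\lambda)=\frac12\,d\mu/dm$, so that $|\varepsilon|=1/(2w)$. Define
$$
d_\lambda(x)=1+\operatorname{Re}\{\varepsilon(\lambda)\omega^x\},\qquad A_\lambda(x,x')=\Big(1-\frac1h\Big)R_\lambda(x,x')\frac{d_\lambda(x')}{d_\lambda(x)} .
$$
Since $d_\lambda\ge1/2$, each row sum of $A_\lambda$ is at most
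$$
(1-1/h)(1+2\delta|\lambda\varepsilon|)\le(1-1/h)(1+1/h)<1 .
$$

Type $\lambda$ starts in state zero. From state $x$, it moves to $x'$ and emits $y=0$ with probability $A_\lambda(x,x')$. With the remaining probability it emits $y=1$ and draws the next state from $d_\lambda/K$. This is an instance of (2.1).

The vector $d_\lambda/K$ is a left eigenvector of $A_\lambda$ with eigenvalue $1-1/h$. After the first one, the outcomes are therefore i.i.d. Bernoulli$(1/h)$, whatever the type. The probability that the first $t$ outcomes are zero is
$$
A_\lambda^t\mathbf 1(0)=(1-1/h)^t\,\frac{1+\operatorname{Re}\{\varepsilon(\lambda)(1-\delta\lambda)^t\}}{d_\lambda(0)} .
$$

Draw the type from $d_\lambda(0)\,m(d\lambda)$. This measure has mass one because $\mu(E)=0$. In the resulting population,
$$
\Pr(y_1=\dots=y_t=0)=(1-1/h)^t\{1+a(t)/2\},\qquad a(t)=\operatorname{Re}\int(1-\delta\lambda)^td\mu .
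$$
Compare it with the homogeneous i.i.d. Bernoulli$(1/h)$ population, for which $a=0$. By Lemma C.1, the two values of $F_h(0,\dots,0)$ differ by at least $e^{-Cs_n}/8$.

The laws of the first $T$ waves differ only through the date of the first one. Expand $(1-\delta\lambda)^t$ in powers of $\lambda$. The vanishing moments, together with $|\lambda|\le2$ and $\|\mu\|\le1$, give
$$
\max_{t\le T}|a(t)|\le r_n,\qquad\sum_{t=1}^T|a(t)-a(t-1)|\le r_n .
$$
The $\ell^1$ distance between the two laws is at most half the sum of these two quantities. It is therefore at most $r_n$.

For Remark 5.1, replace the redraw by a move to an extra absorbing state that always emits one. Do the same in the comparison population. The outcome is then a function of the current latent state, and both bounds are unchanged.

### C.3 Two populations under Assumption 5.2

Let the outcomes of type $\lambda\in[0,1]$ be i.i.d. Bernoulli$(\delta\lambda)$. Draw $\lambda$ from $2\mu^+$ in one population and from $2\mu^-$ in the other. These are probability measures because $\|\mu\|=1$ and $\mu(E)=0$. By Lemma C.1, the values of $F_h(0,\dots,0)$ differ by at least $2e^{-Cs_n}$.

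The law of $T$ outcomes is a vector-valued polynomial in $\lambda$ whose $j$th coefficient has $\ell^1$ norm at most $\binom Tj(2\delta)^j$. The $\ell^1$ distance between the two observed laws is therefore at most $2r_n$.

### C.4 Completion of the proofs

For Theorem 5.1, take $n=T$. By (C.1), the observed laws coincide, and the gap between the targets gives the lower bound.

For Theorem 5.2(iii), take $n=\min(T,\lceil\log N\rceil)$. Then $s_n\le C(1+s)$, so the targets differ by at least $ce^{-Cs}$. By (C.1), the probabilities of any event in the $N$-unit sample differ by at most $1/4$ under Assumption 5.1, and by at most $1/2$ under Assumption 5.2. By Le Cam's two-point inequality, every estimator has mean absolute error at least a quarter of the gap in one of the two populations.

For Theorem 5.3(ii), use the same pair from Appendix C.2. In the i.i.d. population, the interval contains the true target with probability at least $3/4$. It contains the other target with probability at least $3/4-1/4$. It therefore contains both with probability at least $1/4$.

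Finally, the horizon conditions in Theorems 5.1 and 5.2 say that $T(T/h)^\kappa\to\infty$ and $s\to\infty$, respectively. The upper bounds give sufficiency. If a condition fails, the corresponding quantity is bounded along a subsequence. Along it $h/T\to\infty$, so the lower bound applies and stays away from zero. ∎
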